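\documentclass[sigplan, screen, nonacm]{acmart}

\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[bibliography=common]{apxproof}
\usepackage[capitalise]{cleveref}

\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\rl}[1]{\ensuremath{(\mathsf{#1})}}
\newcommand{\sym}[1]{\mathtt{#1}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\TT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Size-Change Cyclic Proofs Subsume Rewriting Induction with Constructor Path Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jones, Ong and Ramsay showed that their cyclic system for equational reasoning subsumes rewriting induction.
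Their translation keeps the reduction order in the global correctness condition, so it need not land in the decidable, size-change fragment on which their CycleQ prover is based.
We show that the order can be eliminated whenever it is a recursive path order in which constructors have multiset status and lie below all other symbols.
For left-linear, exhaustive programs, every equation proved by rewriting induction with such an order has a size-change proof over the same program.
If induction hypotheses may carry explicit measures, the two methods prove exactly the same equations, even for higher-order programs.
Neither condition on the order can be dropped, and the simulation fails for Knuth--Bendix and polynomial orders, whatever lemmas over the program are supplied.
For first-order proofs, an exponential increase in size is unavoidable.
\end{abstract}

\keywords{Cyclic proofs, rewriting induction, size-change principle, path orders.}

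\maketitle

\section{Introduction}

An inductive proof about a functional program has two parts: a calculation with equations, and a reason why each appeal to an induction hypothesis is legitimate.
Proof methods differ mainly in the second part.
Reddy's rewriting induction~\cite{reddy} compares terms in a reduction order.
The CycleQ prover of Jones, Ong and Ramsay~\cite{cycleq} builds a circular argument and checks, using the size-change principle~\cite{ljb}, that some variable descends along each infinite path.

Jones, Ong and Ramsay proved that rewriting induction derivations translate into cyclic proofs~\cite[Theorem~4.3]{cycleq}.
However, the traces of those proofs consist of whole terms, compared in an extension of the original reduction order.
Their decision procedure applies to traces consisting of variables.
Thus one system is shown to subsume rewriting induction and a smaller one is shown to be checkable.

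In this paper, we show that the smaller system already subsumes rewriting induction for a standard class of path orders, and we characterise its theorems exactly.
We also show that the simulation cannot be extended to all reduction orders.

\subsection{Orders and Variable Traces}\label{sec:example}

Consider the following function on stacks, together with a second copy $h'$ that has the same definition.
\begin{align*}
  h\ \sym{Nil} &\to \sym{End} \\
  h\ (\sym{K}_0\ s) &\to \sym{B}\ (h\ s) \\
  h\ (\sym{K}_1\ s) &\to \sym{A}\ (h\ (\sym{K}_0\ (\sym{K}_0\ s)))
\end{align*}
Rewriting induction proves $h\ x \doteq h'\ x$ by a single expansion, using a path order with $\sym{K}_1$ above $\sym{K}_0$.
In the last case, the hypothesis is applied with $x := \sym{K}_0\ (\sym{K}_0\ s)$.
No variable trace crosses this substitution, so the corresponding cyclic proof fails the size-change test.

The proof can be repaired by specialising it.
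We make copies of the root for the arguments $\sym{K}_0\ (\sym{K}_0\ s)$ and $\sym{K}_0\ s$, in which the outcome of the case analysis is known.
The variable $s$ can then be followed around the cycle.

In general, specialisation goes on forever.
An accumulating parameter, for example, acquires a new constructor on every call.
We must therefore forget constructors below some depth, and forgetting them breaks traces.
The problem is to find one depth at which every infinite path keeps a trace.

\subsection{Simulation of Rewriting Induction}

We call a recursive path order a \emph{constructor path order} if constructors lie below all other symbols and have multiset status.
The precedence among constructors is arbitrary.
Defined functions may have either status, and they may share a precedence level, as mutually recursive functions usually must.

For these orders a suitable depth exists, and it is polynomial in the size of the cyclic proof and its trace terms.
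The argument has two steps.
First, any trace can be replaced by one that consists of constructor terms.
Second, along such a trace, the branches of the specialised term evolve like the stack of a pushdown system.
The multiset status provides an ordinal weight that prevents this stack from being pumped.

\paragraph{Contributions}
All programs below are left-linear, with exhaustive constructor patterns.
\begin{itemize}[leftmargin=*]
  \item We show that a cyclic proof whose traces use finitely many terms, compared in a constructor path order, can be unfolded into a size-change proof (\cref{thm:elim}).
  Hence size-change proofs subsume first-order rewriting induction with these orders (\cref{cor:reddy}).
  No function is added to the program.
  \item We show that size-change proofs have exactly the power of rewriting induction with explicit measures and constructor path orders (\cref{thm:main}).
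  This covers unorientable equations and higher-order programs.
  \item We show that the simulation fails if either condition on the path order is dropped, and that it fails for Knuth--Bendix and polynomial orders (\cref{thm:half,thm:lex}).
  These results allow arbitrary lemmas over the given program.
  \item We give derivations of size $O(m)$, using constructor path orders, for which every first-order size-change proof has size at least $2^{m/2}-1$ (\cref{thm:size}).
\end{itemize}

\paragraph{Outline}
\Cref{sec:prelim,sec:cyclic} recall path orders and cyclic proofs.
\Cref{sec:ri} introduces measures into rewriting induction and relates the result to cyclic proofs.
We eliminate the order in \cref{sec:elim}, prove the lower bounds in \cref{sec:limits}, and discuss related work in \cref{sec:related}.

\section{Preliminaries}\label{sec:prelim}

We use the language of~\cite{cycleq}.
There are finitely many datatypes and finitely many simply typed function symbols, divided into first-order \defn{constructors} and \defn{defined functions}.
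Terms are built from symbols and variables by application.
A \defn{constructor term} is a variable, or a constructor fully applied to constructor terms.
We assume that each datatype has a ground constructor term.
Substitutions are written on the right and composed from left to right.

A \defn{program} $R$ is a finite set of rules $f\ l_1 \cdots l_n \to r$ between terms of a datatype, where $f$ is defined, the $l_i$ are constructor terms, and every variable of $r$ occurs on the left.

\begin{remark}[Assumptions]
  Programs are left-linear.
  They are also exhaustive: for each defined function, every choice of ground constructor terms for its datatype arguments is matched by some rule.
  As in~\cite{cycleq}, they are confluent and weakly normalising.
  These last two properties give equations their meaning, but our translations do not use them.
\end{remark}

An \defn{equation} $\Gamma \vdash M \doteq N$ is an unordered pair of terms having the same datatype in the environment $\Gamma$.
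The environment may contain variables that occur in neither term.
The equation is \defn{valid} if its sides have the same normal form under every ground instance.
A program, equation or proof is \defn{first-order} if all its variables, and all argument positions of its symbols, have datatypes.

To compare terms, we read them as trees.
The term $f\ t_1 \cdots t_n$ has a root labelled $(f,n)$ and children $t_1, \dots, t_n$.
For $n \geq 1$, the term $x\ t_1 \cdots t_n$ has a root labelled $(@,n+1)$ and children $x, t_1, \dots, t_n$.
Only the labels of fully applied constructors count as constructor labels.
The root has depth $0$.

A \defn{measure} is a tree built, by means of optional auxiliary labels, from terms in which no variable is applied.
Auxiliary labels are not constructors and never occur in equations or programs.
Substitution acts on a measure by replacing its variable leaves with trees.

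\begin{definition}
  Give each label a \defn{rank} in $\mathbb{N}$ and a \defn{status}.
  The status is either multiset, or lexicographic with respect to a fixed ordering of the children.
  Labels of equal rank have the same kind of status.

  Write $s \approx t$ if $s$ and $t$ are the same variable, or if their roots have equal rank and their children correspond under $\approx$, as multisets or as lists according to the status.
  The \defn{path order} $>$, with ${\gtrsim} = {>} \cup {\approx}$, is defined by $s = f(s_1, \dots, s_m) > t$ if
  \begin{enumerate}
    \item $s_i \gtrsim t$ for some $i$; or
    \item $t = g(t_1, \dots, t_n)$, $s > t_j$ for all $j$, and $g$ has lower rank than $f$; or
    \item $t = g(t_1, \dots, t_n)$, $s > t_j$ for all $j$, the ranks are equal, and $\bar s$ exceeds $\bar t$ in the multiset or lexicographic extension of $>$ modulo $\approx$, according to the status.
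  \end{enumerate}
  In the lexicographic extension, a list exceeds its proper prefixes.
\end{definition}

We use the following standard properties~\cite{dershowitz}.
The relation $\gtrsim$ is a quasi-order with strict part $>$.
Both relations are closed under substitution of trees and under tree contexts.
A tree exceeds its proper subtrees.
If $s \gtrsim t$, then every variable of $t$ occurs in $s$, and if $s$ is a variable then $t = s$.

\begin{definition}
  A \defn{constructor path order} is a path order such that:
  \begin{enumerate}[label=(C\arabic*)]
    \item every constructor label has lower rank than every non-constructor label;
    \item every constructor label has multiset status.
  \end{enumerate}
\end{definition}

Condition (C2) is no restriction if constructors have at most one argument.
By (C1) and induction on the definition, if $s$ is a constructor term and $s \gtrsim t$, then $t$ is a constructor term.

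\section{Cyclic Proofs}\label{sec:cyclic}

\begin{figure*}[t]
  \begin{gather*}
    \rl{Refl}\ \frac{}{\Gamma \vdash M \doteq M}
    \qquad
    \rl{Reduce}\ \frac{\Gamma \vdash M' \doteq N'}{\Gamma \vdash M \doteq N}\ (M \to_R^* M',\ N \to_R^* N')
    \\[8pt]
    \rl{Subst}\ \frac{\Delta \vdash M \doteq N \qquad \Gamma \vdash C[N\theta] \doteq Q}{\Gamma \vdash C[M\theta] \doteq Q}
    \qquad
    \rl{Case}\ \frac{\Gamma, \bar x \vdash \phi[k\ \bar x/x] \quad \text{for each constructor } k \text{ of } D}{\Gamma, x : D \vdash \phi}
  \end{gather*}
  \Description{The four inference rules for cyclic preproofs.}
  \caption{The inference rules of Jones, Ong and Ramsay. In \rl{Subst}, $\theta$ maps every variable of $\Delta$ to a term over $\Gamma$. In \rl{Case}, the variables $\bar x$ are fresh.}\label{fig:rules}
\end{figure*}

A \defn{preproof} is a finite graph in which each vertex $v$ carries an equation, with environment $\Gamma_v$, that follows from those of its successors by a rule of \cref{fig:rules}.
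The premises of \rl{Subst} are called the \defn{lemma} and the \defn{continuation}.
By \defn{instantiation} we mean the inference of $\phi\theta$ from $\phi$.
It is a use of \rl{Subst} with the empty context and a continuation closed by \rl{Refl}.

Each edge carries two substitutions $(\sigma, \theta)$.
On a \rl{Case} edge, $\sigma = [k\ \bar x/x]$, and we say that $x$ is \defn{split}.
On a lemma edge, $\theta$ is the substitution of the rule.
In all other cases they are identities.
A path is a sequence of consecutive edges, and $(\sigma_i, \theta_i)$ belongs to its edge from $v_i$ to $v_{i+1}$.

\begin{definition}
  Fix a path order.
  A \defn{trace} along a path is a sequence of measures $T_i$ over $\Gamma_{v_i}$ such that
  \[ T_i\sigma_i \gtrsim T_{i+1}\theta_i. \]
  A strict inequality is a \defn{progress point}.
  The trace is \defn{progressing} if it has infinitely many progress points.
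  It is a \defn{variable trace} if every $T_i$ is a variable.
\end{definition}

Variable traces do not depend on the order.
A variable $y$ at the target of an edge can be reached from at most one variable at its source, which we call its \defn{predecessor}.
On a lemma edge, this is $y\theta$ if that term is a variable.
For a fresh variable of \rl{Case}, it is the split variable, and these steps are the only progress points.
Otherwise it is $y$ itself.
These are the size-change graphs of~\cite{cycleq}.

\begin{definition}
  A preproof is a \defn{finitely traced proof} for $>$ if there is a finite set $\TT$ of measures such that every infinite path has a suffix with a progressing trace in $\TT$.
  It is a \defn{size-change proof} if every infinite path has a suffix with a progressing variable trace.
  In either case, it proves the equations at its vertices.
\end{definition}

Whether a preproof is a size-change proof is decidable~\cite{ljb,cycleq}.
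We recall why such proofs are sound.

\begin{lemma}[Soundness~\cite{cycleq}]\label{lem:sound}
  Every equation in a size-change proof is valid.
\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:sound}]
  Suppose that an assignment of ground normal forms falsifies a vertex.
  Inspecting the rules, some premise is falsified by the induced assignment, which decomposes the split variable at \rl{Case} and evaluates $\theta$ on a lemma edge.
  Iterating gives an infinite path.
  Along a variable trace on this path the value stays the same, except at progress points, where it passes to a proper subterm.
  So no variable trace is progressing.
\end{appendixproof}

\section{Rewriting Induction}\label{sec:ri}

Let $R$ be first-order, and let $>$ be a reduction order in which its rules decrease.
\defn{Rewriting induction}~\cite{reddy,aoto} transforms a set $E$ of first-order equations and a set $H$ of rewrite rules, initially empty, until $E$ is empty.
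A step does one of the following.
\begin{itemize}[leftmargin=*]
  \item It deletes an equation $M \doteq M$.
  \item It rewrites either side of an equation using $R \cup H$.
  \item It expands an equation $M \doteq N$, where $M > N$, $M = C[f\ \bar M]$, $f$ is defined, and the $\bar M$ are constructor terms.
  This adds $M \to N$ to $H$.
  It replaces the equation by all $C[r]\mu \doteq N\mu$, where $l \to r$ is a rule of $R$, renamed apart, and $\mu$ is the most general unifier of $l$ and $f\ \bar M$.
\end{itemize}
The initial set $E$ may include any lemmas.
The requirement on $\bar M$ is the usual one, and it ensures that the unifiers cover all cases.

Here the left-hand side of a hypothesis also serves as its measure.
We obtain a more general calculus by separating these roles, following Wirth's weights~\cite{wirth} and the bounds of Hagens and Kop~\cite{hk}.
This calculus applies to all our programs, and it orients neither $R$ nor the hypotheses.

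\begin{definition}\label{def:measured}
  Fix a path order.
  A \defn{goal} $\langle B \rangle\, \Gamma \vdash \phi$ is an equation with a bound $B$.
  The bound is a measure over $\Gamma$ or the symbol $\infty$, which exceeds every tree and is unchanged by substitution.
  \defn{Measured rewriting induction} acts on a set of goals and a set of hypotheses by the following steps.
  \begin{description}[leftmargin=1em]
    \item[Postulate.] Add any goal.
    \item[Delete.] Remove a goal whose sides are identical.
    \item[Simplify.] Rewrite a side of a goal using $R$.
    \item[Hypothesis.] In a goal with bound $B$, replace a subterm $M\theta$ by $N\theta$, where $\langle T \rangle\, \Delta \vdash M \doteq N$ is a hypothesis and $B > T\theta$.
    \item[Split.] Replace a goal by the premises of \rl{Case}, applying the substitutions to the bound as well.
    \item[Generalise.] Replace $\langle T\theta \rangle\, \Gamma \vdash \phi\theta$ by $\langle T \rangle\, \Delta \vdash \phi$.
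    \item[Induct.] Replace $\langle B \rangle\, \Gamma \vdash \phi$ by $\langle T \rangle\, \Delta \vdash \phi$, where $B > T$ and $\Delta \subseteq \Gamma$, and record the new goal as a hypothesis.
  \end{description}
  Throughout, $T$ is a measure over $\Delta$, and $\theta$ maps $\Delta$ to terms over the environment of the goal.
  A \defn{derivation} of an equation starts from that equation with bound $\infty$ and no hypotheses, and ends with no goals.
\end{definition}

\begin{lemma}\label{lem:reddy}
  An equation proved by rewriting induction with a path order has a measured derivation for the same order.
\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:reddy}]
  We maintain the following invariant.
  The equations of the goals are those of $E$.
  Each bound exceeds both sides of its goal.
  Each rule $M \to N$ of $H$ is a hypothesis with measure $M$, whose environment consists of the variables of $M$.
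  Initially we postulate the equations of $E$ with bound $\infty$.
  We perform each step on every goal that carries the equation concerned.

  Deletion is immediate.
  Rewriting decreases a side, so it preserves the invariant.
  If it uses $M \to N \in H$ at the subterm $M\theta$ of a side $Q$, then $B > Q \gtrsim M\theta$, as Hypothesis requires.

  To expand $M \doteq N$ at $f\ \bar M$, apply Induct with measure $M$ and the variables of $M$ as environment.
  These include the variables of $N$, since $M > N$.
  Next, split until every variable in the arguments $\bar M\sigma$ lies deeper than all nodes of the patterns of $R$, where $\sigma$ is the accumulated substitution.
  By exhaustiveness, some left-hand side $l$ matches a ground constructor instance of $f\ \bar M\sigma$.
  By linearity and the choice of depth, $l$ matches $f\ \bar M\sigma$ itself.
  So $\sigma$, together with the matching substitution, factors through the corresponding unifier $\mu$.
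  Simplify and Generalise now turn the goal into $\langle M\mu \rangle\, C[r]\mu \doteq N\mu$.
  Its bound exceeds both sides, because $l > r$ and $M > N$.
  Finally, postulate any goals that the invariant still lacks, using these same bounds for the equations of the expansion.
\end{appendixproof}

\subsection{Translation to Cyclic Proof}

The next lemma adapts the translation of~\cite{cycleq} to measures.
It records a fact that we will need: one trace term per vertex is enough.

\begin{lemma}\label{lem:to}
  An equation with a measured derivation for $>$ has a finitely traced proof for $>$.
\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:to}]
  Create a vertex for each step other than Postulate, labelled by the goal that the step removes.
  A goal created by a step is represented by the first later step that removes it.
  A hypothesis is represented by the same vertex as the goal created with it.

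  Delete, Simplify and Split become \rl{Refl}, \rl{Reduce} and \rl{Case}.
  Generalise and Induct become instantiations.
  Hypothesis becomes \rl{Subst}, with the hypothesis as its lemma.

  Apart from the lemma edges of Hypothesis steps, every edge leads to a later step or to a \rl{Refl} vertex.
  So an infinite path contains infinitely many of these lemma edges.
  After the first, it meets no bound $\infty$, since only goals with bound $\infty$ have successors with that bound.
  From then on the bounds form a trace, and each such lemma edge is a progress point.
\end{appendixproof}

\subsection{Translation from Cyclic Proof}

For the converse, we need a measure that decreases on every edge.
Ben-Amram and Lee~\cite{bal} constructed ranking functions, as maxima of lexicographic tuples, for size-change graphs in which each variable has at most one predecessor.
We give a version of their result in which the comparison takes place in a path order on open terms.
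Its counters are those of Jurdzi\'nski's progress measures~\cite{jurdzinski}.

\begin{lemma}\label{lem:rank}
  For every size-change proof, there are a constructor path order and measures $T_v$ over $\Gamma_v$ such that $T_v\sigma > T_w\theta$ for every edge $(\sigma, \theta)$ from $v$ to $w$.
\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:rank}]
  A \emph{state} is a pair $(v, \pi)$, where $\pi$ enumerates $\Gamma_v$.
  Take an edge from $v$ to $w$ and an enumeration $\pi' = y_1, \dots, y_k$ of $\Gamma_w$.
  Let $\pi = x_1, x_2, \dots$ list the predecessors of $y_1, \dots, y_k$ in order of first appearance, followed by the rest of $\Gamma_v$ in a fixed order.
  Draw an arc from $(v, \pi)$ to $(w, \pi')$.

  Call an index $j \leq k+1$ \emph{lost} if $j = k+1$, or $y_j$ has no predecessor, or $y_j$ shares its predecessor with an earlier variable.
  The \emph{priority} $p$ of the arc is the least among the numbers $2j-1$ with $j$ lost and the numbers $2j$ such that the step to $y_j$ is a progress point.
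  Thus $x_j\sigma = y_j\theta$ when $2j < p$, and $x_j\sigma > y_j\theta$ when $2j = p$.

  No closed walk has an odd least priority $2j-1$.
  Otherwise, repeat the walk forever and take a progressing variable trace on a suffix.
  The index of a predecessor is at most that of its successor, so the index of the trace variable is eventually a constant $i$.
  If $i < j$, the trace makes no further progress.
  If $i \geq j$, then on an arc of priority $2j-1$ the predecessor of $y_i$ has index less than $i$, because $j$ is lost.
  Both cases are impossible.

  Let $n_j(s)$ be the greatest number of arcs of priority $2j-1$ on a walk from the state $s$ that uses no smaller priority.
  This is finite, as no such arc can be repeated.
  On an arc from $s$ to $s'$ of priority $p \geq 2j-1$, we have $n_j(s) \geq n_j(s')$, strictly if $p = 2j-1$.

  Give all constructors rank $0$ and multiset status, and give all other labels positive rank.
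  Take auxiliary constants $c_0, c_1, \dots$ of increasing rank, as many as are needed.
  For $s = (v, x_1, \dots, x_k)$, put
  \[ t(s) = \mathsf{tup}(c_{n_1(s)}, x_1, \dots, c_{n_k(s)}, x_k, c_{n_{k+1}(s)}). \]
  The $\mathsf{tup}$ labels are lexicographic, and they share a rank above the $c_n$ and all labels occurring in the proof and its substitutions.

  Consider an arc from $s$ to $s'$ of priority $p$.
  From $t(s)\sigma$ to $t(s')\theta$, the first $p-1$ children decrease weakly and the $p$th decreases strictly.
  Moreover, $t(s)\sigma$ exceeds every child of $t(s')\theta$, since that child has only labels of lower rank and variables occurring in $t(s)\sigma$.
  Hence $t(s)\sigma > t(s')\theta$.

  Finally, let $T_v$ have the trees $t(v, \pi)$, for all $\pi$, as its children.
  Its root is an auxiliary label, and these root labels share a new rank and have multiset status.
  Every child of $T_w\theta$ is strictly below some child of $T_v\sigma$, so $T_v\sigma > T_w\theta$.
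\end{appendixproof}

\begin{corollary}\label{cor:from}
  An equation with a size-change proof has a measured derivation for some constructor path order.
\end{corollary}
\begin{appendixproof}[Proof of \cref{cor:from}]
  Postulate the equation of each vertex $v$ with bound $\infty$, and apply Induct with the measure $T_v$ of \cref{lem:rank}.
  All vertices are now hypotheses.
  At each goal, imitate the rule of its vertex by Delete, Simplify, Split, or Hypothesis with the lemma.
  Each resulting goal has the equation of a premise, so Hypothesis followed by Delete removes it.
  The side conditions are the inequalities $T_v\sigma > T_w\theta$.
\end{appendixproof}

\section{Eliminating the Order}\label{sec:elim}

It remains to turn a finitely traced proof into a size-change proof.
As the example in \cref{sec:example} shows, this requires a change to the proof graph.

\subsection{Refining Traces}

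We first show that a trace cannot descend forever unless some trace repeatedly reaches a variable.
The proof is a minimal bad sequence argument~\cite{nw}, related to direct well-foundedness proofs for path orders~\cite{buchholz}.
Here, however, substitutions act between successive comparisons.

\begin{lemma}\label{lem:minimal}
  Fix a path order and an infinite path.
  For each $i$, let $\TT_i$ be a set of measures over $\Gamma_{v_i}$ that is closed under subtrees, and suppose that these sets use finitely many labels in all.
  If a suffix of the path has a progressing trace with $T_i \in \TT_i$, then some suffix has such a trace in which infinitely many $T_i$ are variables.
\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:minimal}]
  All traces in this proof take their terms from the sets $\TT_i$.
  Call $(i, T)$ \emph{live} if a progressing trace starts from $T$ at index $i$.
  Call it \emph{minimal} if it is live and no proper subtree of $T$ is live at $i$.

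  On pairs that are not live, reachability by a finite trace containing a progress point is well-founded.
  Write $|i, T|$ for the associated ordinal rank.
  A trace step from such a pair leads to another such pair.
  It does not increase the ordinal, and it decreases the ordinal if it is a progress point.

  There is a progressing trace consisting of minimal pairs.
  To build it, start from a minimal pair and follow a progressing trace.
  Whenever the next pair is not minimal, move instead to a minimal subtree of its term, and follow a progressing trace from there.
  Each such switch is a progress point, by the subterm property.
  If there are only finitely many switches, we eventually follow a single progressing trace.

  Suppose that this trace $(T_i)$ eventually contains no term that is a variable.
  From then on, $T_i\sigma_i$ has the root of $T_i$, and $T_{i+1}\theta_i$ has the root of $T_{i+1}$.
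  The comparison between them cannot use clause~(1), as that would make a child of $T_i$ live.
  So the ranks of the roots never increase, and they are eventually constant.
  After that, each comparison is an equivalence or uses clause~(3).

  No child $s$ of $T_i$ is live, so we may replace each by its ordinal $|i, s|$.
  This gives a sequence of multisets of ordinals, or of lists of bounded length, according to the status.
  Equivalent children give weak inequalities of ordinals, and strictly ordered children give strict ones.
  The sequence therefore decreases weakly at every step, and strictly at every progress point, in a well-founded order.
  This is a contradiction.
\end{appendixproof}

\subsection{Unfolding a Preproof}

Fix $d \geq 1$.
A \defn{shape} for a variable $x$ is a constructor term of the same type in which every constructor has depth less than $d$, and in which a variable at position $p$ is named $\langle x, p \rangle$.
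Shapes are linear, and shapes for different variables share no variables.
There are finitely many shapes for $x$.
The \defn{trivial} one is $\langle x, \varepsilon \rangle$.

The \defn{cut} of a term, as a shape for $x$, is obtained as follows.
Keep the constructor nodes of depth less than $d$ all of whose ancestors are constructor nodes.
Replace each remaining maximal subtree by the variable named after its position.

\begin{definition}\label{def:unfold}
  The \defn{unfolding} $U_d(P)$ of a preproof $P$ has a vertex $(v, \rho)$ for each vertex $v$ and each assignment $\rho$ of shapes to $\Gamma_v$.
  Its equation is the instance under $\rho$ of the equation of $v$.
  Its environment consists of all the variables of these shapes.
  Its justification depends on the rule at $v$.
  \begin{itemize}[leftmargin=*]
    \item \rl{Refl} or \rl{Reduce}.
    Use the same rule, keeping $\rho$ in any premise.
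    \item \rl{Subst} with lemma $u$, continuation $w$ and substitution $\theta$.
    For $y \in \Gamma_u$, let $y\rho'$ be the cut of $y\theta\rho$.
    Let $\theta'$ restore the subterms that were removed, so that $\rho'\theta' = \theta\rho$.
    Use \rl{Subst} with lemma $(u, \rho')$, continuation $(w, \rho)$ and substitution $\theta'$.
    \item \rl{Case} on $x$, where $x\rho$ is trivial.
    Use \rl{Case} on $x\rho$.
    In each premise, the fresh variables have trivial shapes and the others keep theirs.
    \item \rl{Case} on $x$, where $x\rho = k\ \bar q$.
    Let $w$ be the premise for $k$.
    Let $\rho'$ give its fresh variables the shapes $\bar q$, suitably renamed, and agree with $\rho$ elsewhere.
    Use instantiation from $(w, \rho')$, by the substitution that undoes the renaming.
  \end{itemize}
  We also add the \rl{Refl} vertices needed by these instantiations.
\end{definition}

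This is a preproof, and the trivial shapes recover the equations of $P$ up to renaming.
Every infinite path of $U_d(P)$ lies, edge by edge, over a path of $P$.

Suppose that an edge $(\sigma', \theta')$ from $(v, \rho)$ to $(w, \rho')$ lies over the edge $(\sigma, \theta)$.
Then there is a substitution $\eta$ of constructor terms such that
\begin{equation}\label{eq:square}
  \rho\sigma' = \sigma\eta \quad\text{and}\quad \rho'\theta' = \theta\eta.
\end{equation}
Indeed, take $\eta = \rho'\theta'$ if the rule at $v$ is \rl{Case}, and $\eta = \rho$ otherwise.

A trace may begin late on a path, when large shapes have already accumulated.
The next lemma lets us disregard them.

\begin{lemma}\label{lem:restart}
  Let $(v_i, \rho_i)_{i \geq 0}$ be an infinite path of $U_d(P)$.
  There is a path $(v_i, \rho^\circ_i)_{i \geq 0}$ over the same edges of $P$ in which $\rho^\circ_0$ is trivial.
  If a suffix of this second path has a progressing variable trace, then so does a suffix of the first.
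\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:restart}]
  Call $s$ a \emph{prefix} of $t$ if, ignoring variable names, $s$ is obtained by replacing subtrees of $t$ with variables.
  We construct the second path so that $x\rho^\circ_i$ is always a prefix of $x\rho_i$.
  Each clause of \cref{def:unfold} preserves this property.
  At \rl{Case} on $x$, the required edge exists because $x\rho^\circ_i$ is either trivial or has the same root as $x\rho_i$.

  Let $(a_i)$ be a progressing variable trace on a suffix of the second path.
  If $a_i = \langle x, p \rangle$, let $q_i$ be the subterm of $x\rho_i$ at $p$.
  There are three kinds of step.
  \begin{itemize}[leftmargin=*]
    \item Over a lemma edge of $P$, write $a_{i+1} = \langle y, p' \rangle$.
    The subterm of $y\theta_i\rho^\circ_i$ at $p'$ is $a_i$, so the subterm of $y\theta_i\rho_i$ at $p'$ is $q_i$.
    Hence $q_{i+1}$ is a prefix of $q_i$.
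    If $q_i$ is a variable, it is the predecessor of $q_{i+1}$.
    \item At any other step without progress, $q_{i+1}$ is $q_i$ up to renaming.
    Again, if $q_i$ is a variable, it is the predecessor of $q_{i+1}$.
    \item At a progress point, $a_i = \langle x, \varepsilon \rangle$ is split.
    If $q_i$ is a variable, then it is split on the first path, and the step to $q_{i+1}$ is a progress point.
    Otherwise $q_{i+1}$ is a child of $q_i$, up to renaming.
  \end{itemize}
  So the number of constructors in $q_i$ never increases, and it falls at each progress point until it is zero.
  From then on, $(q_i)$ is a progressing variable trace.
\end{appendixproof}

\subsection{Bounding the Depth}

Fix a constructor path order.
The \defn{word} of a node in a constructor term lists the ranks of its proper ancestors, starting from the root.
Its \defn{weight} is the ordinal
\[ o(r_1 \cdots r_n) = \omega^{r_1} + \dots + \omega^{r_n}. \]
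Thus $o(uz) = o(u) + o(z)$, which exceeds $o(u)$ whenever $z$ is non-empty.

A decrease in the order may push a variable deeper, as in $\sym{K}_1\ s > \sym{K}_0\ (\sym{K}_0\ s)$.
However, it cannot increase the greatest weight at which the variable occurs.
This is where (C2) is used.

\begin{lemma}\label{lem:weight}
  Let $s \gtrsim t$ be constructor terms.
  If a variable occurs in $t$ with word $u'$, then it occurs in $s$ with a word $u$ such that $o(u) \geq o(u')$.
\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:weight}]
  For a term $s$ containing $x$, let $o_x(s)$ be the greatest weight of an occurrence of $x$.
  If the root of $s$ has rank $r$, then $o_x(s) = \omega^r + \max_i o_x(s_i)$, where $s_i$ ranges over the children containing $x$.
  We prove $o_x(s) \geq o_x(t)$, for $x$ in $t$, by induction on the total size of $s$ and $t$.
  The case $t = x$ is trivial.

  Under clause~(1), $o_x(s) \geq o_x(s_i) \geq o_x(t)$.

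  Under clause~(2), the root of $t$ has a rank $r' < r$.
  By induction, $o_x(t_j) \leq o_x(s)$ for each child $t_j$ containing $x$.
  Since $\omega^{r'} + \omega^r = \omega^r$, we obtain
  \[ o_x(t) \leq \omega^{r'} + o_x(s) = o_x(s). \]

  Under clause~(3), or if $s \approx t$, the roots have equal rank.
  By (C2), each $t_j$ satisfies $s_i \gtrsim t_j$ for some $i$.
  The claim follows by induction and the formula for $o_x$.
\end{appendixproof}

Let $W$ be a finite, non-empty, prefix-closed set of words.
Write $uz \Rightarrow u'z$ whenever $u, u' \in W$ and $o(u) \geq o(u')$.
A word is \defn{reachable} if it is obtained from a member of $W$ by finitely many such steps.
A pumping argument bounds its length.

\begin{lemma}\label{lem:pump}
  Every reachable word has length less than $|W|^2$.
\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:pump}]
  Put $n = |W|$.
  Words in $W$ have length at most $n-1$, and no step increases the weight.
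  Consider a non-empty sequence of steps $u_i z_i \Rightarrow u'_i z_i$ starting in $W$.
  Call step $i$ \emph{low} if $|z_j| > |z_i|$ for all later steps $j$.
  In particular, the last step is low.

  If $i$ is low, later steps never touch the suffix $z_i$.
  So for $j > i$ we have $z_j = q z_i$, with $q$ non-empty and $u_i \Rightarrow^* u_j q$.
  Hence $o(u_i) \geq o(u_j q) > o(u_j)$.
  The words $u_i$ at low steps are therefore distinct, and there are at most $n$ low steps.

  The first low step minimises $|z_i|$, so there $|z_i| \leq n-1$.
  The next low step after a low step $i$ minimises $|z_j|$ among $j > i$.
  There $|z_j| \leq |z_{i+1}| \leq |z_i| + n-1$.
  So the last suffix has length at most $n(n-1)$, and the final word has length at most $n^2 - 1$.
\end{appendixproof}

\subsection{Verifying the Unfolded Cycles}

Let $P$ be a finitely traced proof for a constructor path order, and close its set $\TT$ of measures under subtrees.
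Consider the constructor terms among the trees $T\sigma$ and $T\theta$, where $T \in \TT$ and $(\sigma, \theta)$ ranges over the edges of $P$.
Let $W$ consist of the empty word and the words of all their nodes.

\begin{theorem}[Order elimination]\label{thm:elim}
  If $P$ is a finitely traced proof for a constructor path order and $d = |W|^2$, then $U_d(P)$ is a size-change proof.
\end{theorem}
\begin{appendixproof}[Proof of \cref{thm:elim}]
  Take an infinite path $(v_i, \rho_i)$ of $U_d(P)$, with edges $(\sigma'_i, \theta'_i)$ lying over edges $(\sigma_i, \theta_i)$ of $P$.

  \emph{A trace of constructor terms.}
  Apply \cref{lem:minimal} to the path of $P$.
  After discarding a prefix, that path has a progressing trace $(T_i)$ in $\TT$ such that $T_0$ is a variable.
  By \cref{lem:restart}, we may assume that $\rho_0$ is trivial.

  Put $L_i = T_i\sigma_i$ and $L'_i = T_{i+1}\theta_i$, so that $L_i \gtrsim L'_i$.
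  If $T_i$ is a constructor term, then so is $L_i$.
  By (C1), so is $L'_i$, and hence so is $T_{i+1}$.
  Thus all these trees are constructor terms, and the words of the nodes of $L_i$ and $L'_i$ belong to $W$.

  Put $S_i = T_i\rho_i$.
  By \eqref{eq:square}, there are substitutions $\eta_i$ with
  \[ S_i\sigma'_i = L_i\eta_i \quad\text{and}\quad S_{i+1}\theta'_i = L'_i\eta_i. \]
  By stability, $(S_i)$ is a progressing trace in $U_d(P)$.

  \emph{The cuts remove no constructor from this trace.}
  We show by induction that all nodes of $S_i$, $L_i\eta_i$ and $L'_i\eta_i$ have reachable words.
  The term $S_0$ is a variable, so its only word is empty.

  A node of $L_i\eta_i = S_i\sigma'_i$ is either a node of $S_i$ or a child created by a split.
  A split variable $\langle x, \varepsilon \rangle$ occurs in $S_i$ exactly where $x$ occurs in $T_i$, because shapes share no variables.
  So a newly created child is a node of $L_i$, and its word belongs to $W$.

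  A node of $L'_i\eta_i$ that is not already a node of $L'_i$ lies within $x\eta_i$, below some occurrence of a variable $x$ in $L'_i$.
  Its word is $u'z$, where $u'$ is the word of that occurrence.
  By \cref{lem:weight}, $x$ occurs in $L_i$ with a word $u$ such that $o(u) \geq o(u')$.
  Then $uz$ is the word of a node of $L_i\eta_i$, and $uz \Rightarrow u'z$.

  Finally, every node of $S_{i+1}$ is a node of $S_{i+1}\theta'_i = L'_i\eta_i$, with the same word.
  This completes the induction.

  By \cref{lem:pump}, all nodes of $L'_i\eta_i$ have depth less than $d$.
  Over a lemma edge of $P$, the term $y\theta_i\rho_i$ is a subterm of $L'_i\eta_i$ for each variable $y$ of $T_{i+1}$.
  Its cut therefore replaces only variables.
  Hence $\theta'_i$ maps each variable of $S_{i+1}$ to a variable.
  The same holds over the other edges, where $\theta'_i$ is a renaming.

  \emph{A variable trace.}
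  Apply \cref{lem:minimal} again, now in $U_d(P)$, with $\TT_i$ the set of subterms of $S_i$.
  On a suffix, we obtain a progressing trace $(S'_i)$ in which infinitely many terms are variables.
  For each variable $y$ of $S'_{i+1}$, the term $y\theta'_i$ is a variable occurring in $S'_i\sigma'_i$.
  So $y$ has a predecessor, and that predecessor occurs in $S'_i$.

  Let $i < j$ be consecutive indices at which the trace term is a variable.
  Following predecessors back from $S'_j$ gives a variable trace from $S'_i$ to $S'_j$.
  If $S'_i$ is split at step $i$, this variable trace has a progress point.
  If it is not split, then $S'_{i+1}\theta'_i = S'_i$, so $j = i+1$ and the trace $(S'_i)$ makes no progress on this segment.
  The first case must therefore occur infinitely often.
  Concatenating the segments gives a progressing variable trace.
\end{appendixproof}

Combining \cref{lem:to}, \cref{thm:elim} and \cref{cor:from} gives our main result.

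\begin{theorem}[Equivalence]\label{thm:main}
  Let $R$ be a left-linear, exhaustive program, possibly higher-order.
  For any equation over $R$, the following are equivalent.
  \begin{enumerate}
    \item It has a measured rewriting induction derivation for some constructor path order.
    \item It has a finitely traced cyclic proof for some constructor path order.
    \item It has a size-change proof.
  \end{enumerate}
\end{theorem}

By \cref{lem:reddy}, the simulation applies in particular to Reddy's calculus.

\begin{corollary}\label{cor:reddy}
  Let $R$ be a first-order, left-linear, exhaustive program.
  From a rewriting induction derivation that uses a constructor path order, one can compute a size-change proof over $R$ of each of its initial equations.
\end{corollary}

\begin{remark}[Size]\label{rem:size}
  Let $N$ be the total size of the signature, of $\TT$, and of $P$ with its substitutions.
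  The depth $d$ is polynomial in $N$.
  Counting shapes, $U_d(P)$ has size at most doubly exponential in a polynomial in $N$.
  If constructors have at most one argument, shapes are strings and the bound is singly exponential.
\end{remark}

\section{Limits of the Simulation}\label{sec:limits}

We now show that restrictions on the order cannot be avoided by a better translation.
Each program in this section has an output datatype with a constant $\sym{End}$ and unary constructors $\sym{A}$ and $\sym{B}$.
It defines a function $h$ into this datatype, and a copy $h'$ whose rules are obtained by replacing $h$ with $h'$.
The equation to be proved is always
\begin{equation}\label{eq:copy}
  h\ x \doteq h'\ x.
\end{equation}

The program $R_{\mathrm{half}}$ works on the natural numbers, built from $\sym{Z}$ and $\sym{S}$:
\begin{gather*}
  \sym{half}\ \sym{Z} \to \sym{Z} \qquad \sym{half}\ (\sym{S}\ \sym{Z}) \to \sym{Z} \\
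  \sym{half}\ (\sym{S}\ (\sym{S}\ x)) \to \sym{S}\ (\sym{half}\ x) \\
  h\ \sym{Z} \to \sym{End} \qquad h\ (\sym{S}\ x) \to \sym{A}\ (h\ (\sym{half}\ x)).
\end{gather*}
The programs $R_\omega$ and $R_m$, for $m \geq 1$, work on stacks of numbers:
\begin{gather*}
  h\ \sym{Nil} \to \sym{End} \qquad h\ (0 : s) \to \sym{B}\ (h\ s) \\
  h\ ((a+1) : s) \to \sym{A}\ (h\ (a : a : s)).
\end{gather*}
In $R_\omega$, stacks are lists of natural numbers, $a : s$ means $\sym{Cons}\ a\ s$, and the last line is a single rule.
In $R_m$, the notation $a : s$ means $\sym{K}_a\ s$ for unary constructors $\sym{K}_0, \dots, \sym{K}_m$, and the last line is a rule for each $a < m$.

In every case, rewriting induction proves \eqref{eq:copy} by expanding $h\ x$ once.
Each resulting equation is deleted after one step with a rule for $h'$ and at most one use of the hypothesis $h\ x \to h'\ x$.
The following orders orient the rules and the hypothesis.
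\begin{itemize}[leftmargin=*]
  \item For $R_{\mathrm{half}}$, take the multiset path order with ranks decreasing along $h, h', \sym{S}, \sym{half}$, and the other symbols below these.
  It satisfies (C2) but not (C1).
  Alternatively, give $\sym{S}$ weight $3$, $h$ weight $2$ and all other symbols weight $1$.
  Total weight then decreases, so a Knuth--Bendix order or a linear polynomial interpretation also suffices.
  \item For $R_\omega$, put $h$ above $h'$ and both above the constructors, and compare the arguments of $\sym{Cons}$ lexicographically from left to right.
  This order satisfies (C1) but not (C2).
  \item For $R_m$, take ranks decreasing along $h, h', \sym{K}_m, \dots, \sym{K}_0$, with the other constructors below these.
  This is a constructor path order, and the derivation has $O(m)$ steps on equations of bounded size.
\end{itemize}
The programs are thus terminating.
They are also orthogonal, and hence confluent.

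\subsection{Paths That Every Proof Must Contain}

Lemmas may contain variables of function type, but these do not affect provability here.

\begin{lemma}\label{lem:fo}
  If a first-order equation over a first-order program has a size-change proof, then it has a first-order one.
\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:fo}]
  Copy each vertex once for each way of replacing its function variables by partial applications $f\ \bar z$ of the right types, where the $\bar z$ are fresh datatype variables.
  There are finitely many copies.
  On every edge other than a lemma edge, keep the same replacement.

  On a lemma edge, the term assigned to a function variable $F$ of the lemma becomes, after the replacement, a partial application $f\ \bar t$.
  Use the copy of the lemma in which $F$ is $f\ \bar z$, and map $\bar z$ to $\bar t$.

  Paths of the new preproof lie over paths of the old one.
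  A progressing variable trace consists of datatype variables, so it remains a trace.
\end{appendixproof}

A \defn{call} is a first-order term $w\ (g\ t)$, where $w$ is a string of the constructors $\sym{A}$ and $\sym{B}$, the \defn{head} $g$ is $h$ or $h'$, and the \defn{argument} $t$ is not ground.
Any other first-order term of the output type is either ground or a string applied to a variable.

We will use explicit descriptions of the outputs.
In $R_{\mathrm{half}}$, induction shows that $h\ a$ evaluates to $\lfloor \log_2(a+1) \rfloor$ copies of $\sym{A}$ followed by $\sym{End}$.
An argument with variable $x$ denotes $\lfloor (x+p)/2^k \rfloor$ for some $p, k \geq 0$, since $\sym{S}$ and $\sym{half}$ preserve this form.
So the length of the value of a call is
\begin{equation}\label{eq:offset}
  \lfloor \log_2(x+q) \rfloor + e,
\end{equation}
where $q = p + 2^k$ and $e$ is an integer.

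In the stack programs, put $b(0) = \sym{B}$ and $b(a+1) = \sym{A}\, b(a)\, b(a)$.
Then $h$ maps the stack $a_0 : \dots : a_n : \sym{Nil}$ to $b(a_0) \cdots b(a_n)\, \sym{End}$.
We call this map $\out$, and extend it to infinite stacks by infinite concatenation.
Since $b(a)$ begins with $\sym{A}^a \sym{B}$, the map $\out$ is injective.

In all the programs, therefore, the value of a call depends on each of its variables.
It follows that if one side of a valid first-order equation is a call, then the other is a call with the same variables.

A vertex is \defn{mixed} if its sides are calls with different heads.
Its \defn{active} variables are those that occur in its equation.

\begin{lemma}\label{lem:mixed}
  Let $v$ be a mixed vertex of a first-order size-change proof over one of these programs.
  Its rule is not \rl{Refl}.
  If its rule is \rl{Reduce}, the premise is mixed and has the same active variables.
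  If its rule is \rl{Subst}, then either the continuation is mixed and has the same active variables, or the lemma $M \doteq N$ is mixed and a side of $v$ is $w\ (M\theta)$ for a string $w$.
\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:mixed}]
  All vertices are valid by \cref{lem:sound}.
  The claim about \rl{Refl} is clear.
  A reduct of a call is a call with the same variables, and no rule changes its head.

  At \rl{Subst}, both $C[M\theta]$ and $C[N\theta]$ are validly equal to the call $Q$, so they are calls with the same variables.
  If their heads agree, the continuation is mixed.
  Otherwise the heads lie inside the hole.
  Then $C$ is a string $w$, and $M\theta$ and $N\theta$ are calls with different heads.
  If $M$ or $N$ were a string applied to a variable, validity of the lemma would force $M = N$, which is impossible.
  Neither term is ground, so both are calls and the lemma is mixed.
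\end{appendixproof}

Starting from \eqref{eq:copy}, we can therefore follow an infinite \defn{mixed path}.
At \rl{Reduce} and \rl{Subst}, we take the premise supplied by \cref{lem:mixed}.
When an inactive variable is split, we choose a nullary constructor.
When an active variable is split, we may choose any constructor that leaves the sides non-ground.

On a mixed path, progress occurs only at active variables, and the predecessor of an active variable is active.
Hence \emph{a progressing variable trace on a mixed path consists of active variables}.

\subsection{Unprovability and Size}

\begin{theorem}\label{thm:half}
  Equation~\eqref{eq:copy} has no size-change proof over $R_{\mathrm{half}}$.
  Thus \cref{cor:reddy} fails without (C1), and it fails for Knuth--Bendix orders and for linear polynomial orders.
\end{theorem}
\begin{appendixproof}[Proof of \cref{thm:half}]
  By \cref{lem:fo}, it suffices to exclude first-order proofs.
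  The function \eqref{eq:offset} determines $q$, because for large $x$ it jumps exactly at the numbers $2^n - q$.
  So both sides of a mixed vertex have the same $q$, which we call its \emph{offset}.

  Follow the mixed path that chooses $\sym{S}$ whenever the active variable is split, and take a progressing variable trace on a suffix.
  Splitting the active variable increases the offset by one.
  Reduction, passing to a continuation, and splitting an inactive variable all preserve it.
  On a lemma edge crossed by the trace, $\theta$ maps the active variable of the lemma to that of the conclusion, so the offset is again preserved.
  The offsets along the path are therefore unbounded.
  This is impossible in a finite proof.
\end{appendixproof}

For the stack programs, we steer the path using an infinite input.
Fix a sequence $a_0 a_1 \cdots$ of stack entries that is not ultimately periodic.
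Its tails $\tau_n = a_n a_{n+1} \cdots$ are then distinct.
Let $s_0 = \tau_0$, and let $s_{j+1}$ be the argument of the recursive call that $h$ makes on $s_j$.
Thus $\out(s_j)$ is $\out(s_0)$ without its first $j$ letters.

An entry $a$ is consumed in $2^{a+1} - 1$ steps, so every $\tau_n$ occurs among the $s_j$.
In particular, the run is not ultimately periodic, and the $s_j$ are distinct.
Write $s_j = u_j \tau_{n(j)}$, where $\tau_{n(j)}$ is the part of the input not yet touched.
The entries of $u_j$ were produced from $a_{n(j)-1}$ and are smaller than it.

The next lemma says that a proof must write out these pending entries explicitly.
The \defn{size} of a proof is the number of symbol and variable occurrences in its equations.

\begin{lemma}\label{lem:display}
  Let $P$ be a first-order size-change proof of \eqref{eq:copy} over $R_\omega$ or $R_m$, of size $N$.
  For every sufficiently large $j$, there are an index $j'$ with $j \leq j' < j + 2N$ and a call in $P$ with argument $t_1 : \dots : t_k : x$ such that $u_{j'}$ is a prefix of an instance of $t_1 \cdots t_k$.
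\end{lemma}
\begin{appendixproof}[Proof of \cref{lem:display}]
  A valid equation between calls remains true when its stack variable is assigned an infinite stack.
  Indeed, any finite prefix of either output is determined by a finite prefix of that stack.

  We construct a mixed path, assignments $\alpha_i$ to its active variables, and indices $p_i$, such that both sides of the $i$th vertex have value $\out(s_{p_i})$ under $\alpha_i$.
  Numeric variables receive natural numbers, and the stack variable receives an infinite stack.
  Start with $x \mapsto \tau_0$ and $p_0 = 0$.

  When an active variable is split, follow its value and assign the components to the fresh variables.
  The sides stay non-ground because their values are infinite.
  On a lemma edge with context $w$, give each active variable $y$ the value of $y\theta$, and put $p_{i+1} = p_i + |w|$.
  Everything else stays unchanged.
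  Thus $0 \leq p_{i+1} - p_i < N$.
  By injectivity of $\out$, if $w\ (g\ t)$ is a side of the $i$th vertex, then $t$ has value $s_{p_i + |w|}$.

  Take a progressing variable trace on a suffix.
  Its variables are active.
  Its value is unchanged except at progress points, where it passes to a component.
  Since numbers admit only finite descent, the trace always follows the stack variable.
  Its value is a suffix of some $s_j$ and loses one entry at each progress point.
  So, from some point on, its value is always a tail $\tau_n$, and $n$ tends to infinity.
  This value is obtained from $s_{p_i + |w|}$ by removing fewer than $N$ entries, and $|w| < N$.
  As the tails are distinct, the $p_i$ are unbounded.

  For every sufficiently large $j$, there is therefore an $i$ beyond that point with $j \leq p_i < j + N$.
  Take a side $w\ (g\ t)$ of the $i$th vertex, with $t = t_1 : \dots : t_k : x$, and put $j' = p_i + |w|$.
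  Then $t$ has value $u_{j'} \tau_{n(j')}$, and $x$ has value $\tau_n$ for some $n$.

  If $k < |u_{j'}|$, then $\tau_n = q\, \tau_{n(j')}$ for a non-empty suffix $q$ of $u_{j'}$.
  Distinctness of the tails gives $n + |q| = n(j')$, so $q$ ends in $a_{n(j')-1}$.
  But every entry of $u_{j'}$ is smaller than $a_{n(j')-1}$.
  Hence $k \geq |u_{j'}|$, as required.
\end{appendixproof}

\begin{theorem}\label{thm:lex}
  Equation~\eqref{eq:copy} has no size-change proof over $R_\omega$.
  Thus \cref{cor:reddy} fails without (C2).
\end{theorem}
\begin{appendixproof}[Proof of \cref{thm:lex}]
  Otherwise, by \cref{lem:fo}, there is a first-order proof, of size $N$ say.
  Take $a_n = n+1$.
  After the first $a$ steps on an input entry $a$, the word $u_j$ has length $a+1$.
  So there are arbitrarily large $j$ with $|u_j| \geq 3N$.
  The length falls by at most one per step, so $|u_{j'}| > N$ for the index $j'$ of \cref{lem:display}.
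  The corresponding call is then larger than the whole proof.
\end{appendixproof}

\begin{theorem}\label{thm:size}
  Over $R_m$, equation~\eqref{eq:copy} has a rewriting induction derivation with $O(m)$ steps on equations of bounded size, using a constructor path order.
  Every first-order size-change proof of it has size at least $2^{m/2} - 1$.
\end{theorem}
\begin{appendixproof}[Proof of \cref{thm:size}]
  The derivation was given at the start of \cref{sec:limits}.
  Consider a first-order size-change proof of size $N$, and take an input over $\{0, m\}$ that is not ultimately periodic.
  It contains arbitrarily late entries $m$.
  While such an entry is consumed, $u_j$ takes $2^{m+1} - 2$ distinct non-empty values at consecutive indices.

  Divide these indices into blocks of length $2N$.
  By \cref{lem:display}, each complete block provides a different string of constructors $\sym{K}_a$ that begins the argument of a call in the proof.
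  Each such string is determined by an occurrence of its last constructor, so there are at most $N$ of them.
  Hence $\lfloor (2^m - 1)/N \rfloor \leq N$, and so $2^m \leq N(N+1) \leq (N+1)^2$.
\end{appendixproof}

The constructors of $R_m$ have at most one argument, and the derivation corresponds to a finitely traced proof of size $O(m)$.
For first-order proofs, the singly exponential bound of \cref{rem:size} is therefore optimal up to the polynomial in the exponent.

\section{Related Work and Conclusion}\label{sec:related}

The cyclic calculus, its size-change fragment, and the translation of rewriting induction into proofs with ordered traces are due to Jones, Ong and Ramsay~\cite{cycleq}.
Their translation applies to every reduction order.
\Cref{cor:reddy} strengthens its conclusion for constructor path orders, and \cref{thm:half,thm:lex} show that the stronger conclusion is false for reduction orders in general.

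Aoto~\cite{aoto} extended rewriting induction to unorientable equations.
Hagens and Kop~\cite{hk} weaken its ordering requirements further by attaching bounds to goals, in a higher-order setting with logical constraints.
\Cref{def:measured} borrows their use of bounds, but does not treat constraints.
Zhang and Nishida~\cite{zn} relate rewriting induction to cyclic sequent proofs by encoding inductive definitions and sequent rules as rewrite rules.
Our translations leave the program unchanged.

In termination analysis, Thiemann and Giesl~\cite{tg} observed that the size-change principle alone misses examples handled by classical orders, and they combined the two methods.
\Cref{thm:elim} instead removes the order by changing the graph.
Keeping constructors up to a fixed depth is the basis of Hyvernat's extension of the size-change principle~\cite{hyvernat}, and our unfolding is an analogue for proofs of call-pattern specialisation~\cite{spj}.
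Our contribution is the proof that an explicit depth always suffices for constructor path orders.
The converse direction rests on the ranking functions of Ben-Amram and Lee~\cite{bal}.

Cyclic proofs have also been compared with explicit induction.
Berardi and Tatsuta~\cite{bt} separate the two in first-order logic with inductive definitions.
Das~\cite{das} and Shamkanov~\cite{shamkanov} calibrate cyclic systems of arithmetic.
Grotenhuis and Otten~\cite{go} translate abstract size-change proofs into predicate logic with well-founded induction.
Hetzl and Vierling~\cite{hv} prove unprovability results for clause set cycles.
These works concern other calculi, and not the elimination of a reduction order over a fixed program.

We have shown that the decidable fragment of the cyclic equational calculus proves exactly the theorems of measured rewriting induction with constructor path orders.
This is a statement about the existence of proofs, and we do not claim that the search strategy of CycleQ finds them.
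Our lower bounds allow any lemmas, but no additional defined functions.
For constructors with several arguments, we leave open the gap between the exponential lower bound and the doubly exponential upper bound.

\begin{thebibliography}{99}

\bibitem{aoto}
T. Aoto. Dealing with non-orientable equations in rewriting induction. In \emph{RTA}, 2006.

\bibitem{bal}
A. M. Ben-Amram and C. S. Lee. Ranking functions for size-change termination II. \emph{Logical Methods in Computer Science} 5(2), 2009.

\bibitem{bt}
S. Berardi and M. Tatsuta. Classical system of Martin-L\"of's inductive definitions is not equivalent to cyclic proof system. In \emph{FoSSaCS}, 2017.

\bibitem{buchholz}
W. Buchholz. Proof-theoretic analysis of termination proofs. \emph{Annals of Pure and Applied Logic} 75, 1995.

\bibitem{das}
A. Das. On the logical complexity of cyclic arithmetic. \emph{Logical Methods in Computer Science} 16(1), 2020.

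\bibitem{dershowitz}
N. Dershowitz. Termination of rewriting. \emph{Journal of Symbolic Computation} 3, 1987.

\bibitem{go}
L. Grotenhuis and D. Otten. A direct translation from abstract cyclic proofs to inductive proofs. arXiv:2602.12054, 2026.

\bibitem{hk}
K. Hagens and C. Kop. Bounded rewriting induction for LCSTRSs. arXiv:2601.02803, 2026.

\bibitem{hv}
S. Hetzl and J. Vierling. Unprovability results for clause set cycles. arXiv:2110.03246, 2021.

\bibitem{hyvernat}
P. Hyvernat. The size-change termination principle for constructor based languages. \emph{Logical Methods in Computer Science} 10(1), 2014.

\bibitem{cycleq}
E. Jones, C.-H. L. Ong and S. Ramsay. CycleQ: an efficient basis for cyclic equational reasoning. In \emph{PLDI}, 2022. arXiv:2111.12553.

\bibitem{jurdzinski}
M. Jurdzi\'nski. Small progress measures for solving parity games. In \emph{STACS}, 2000.

\bibitem{ljb}
C. S. Lee, N. D. Jones and A. M. Ben-Amram. The size-change principle for program termination. In \emph{POPL}, 2001.

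\bibitem{nw}
C. St. J. A. Nash-Williams. On well-quasi-ordering finite trees. \emph{Proceedings of the Cambridge Philosophical Society} 59, 1963.

\bibitem{spj}
S. Peyton Jones. Call-pattern specialisation for Haskell programs. In \emph{ICFP}, 2007.

\bibitem{reddy}
U. S. Reddy. Term rewriting induction. In \emph{CADE}, 1990.

\bibitem{shamkanov}
D. Shamkanov. Cyclic proofs in the equational version of primitive recursive arithmetic. arXiv:2606.07166, 2026.

\bibitem{tg}
R. Thiemann and J. Giesl. Size-change termination for term rewriting. In \emph{RTA}, 2003.

\bibitem{wirth}
C.-P. Wirth. Descente infinie + deduction. \emph{Logic Journal of the IGPL} 12(1), 2004.

\bibitem{zn}
S. Zhang and N. Nishida. On transforming cut- and quantifier-free cyclic proofs into rewriting-induction proofs. In \emph{FLOPS}, 2022.

\end{thebibliography}

\end{document}
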